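\documentclass[a4paper,12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\D{\mathbb{D}}
\def\K{\mathbf{K}}
\def\Kh{\widehat{\mathbf{K}}}
\def\St{\mathbf{S}}
\def\U{\mathbf{U}}
\def\V{\mathbf{V}}
\def\W{\mathbf{W}}
\def\X{\mathbf{X}}
\def\A{\mathcal{A}}
\def\ii{\mathrm{i}}
\def\conv{\mathrm{conv}\,}
\def\re{\mathrm{Re}\,}
\def\im{\mathrm{Im}\,}

\title{\bf Shapes and Betti numbers of robust stability regions of affine polynomial families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider a monic real polynomial matrix of size $r$ and arbitrary degree, which depends affinely on $n$ design parameters and continuously on a compact uncertainty. We determine how nonconvex its discrete-time stability region can be. First, a stability region fits between a compact set and an open set if and only if the open set contains a certain hull of the compact set. For scalar polynomials and $n\geq2$, this hull consists of the points that cannot be reached by an affine subspace of codimension two moving in from infinity without touching the compact set. This gives a converse to the edge theorem. It also shows that every robust stability region is an increasing union of stability regions without uncertainty. Second, with $d=n-\lfloor n/(2r)\rfloor$, the homology of every robust stability region vanishes in degree $d$ and above. Third, every compact polyhedron in $\R^d$ is homotopy equivalent to a stability region. The possible Betti numbers are thus determined for all $n$ and $r$. In particular, every finite homotopy type occurs as the set of stabilizing static output feedback gains of a single-input system.
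\end{abstract}

\begin{center}
\small
{\bf Keywords}: stability region, robust fixed-order controller design, static output feedback, inner approximation, edge theorem, Betti numbers.
\end{center}

\section{Introduction}

In the polynomial approach to fixed-order control, the closed-loop poles are the zeros of a polynomial, or of a square polynomial matrix, which is affine in the controller coefficients. The stabilizing coefficients form a set which is usually nonconvex. Henrion and Lasserre \cite{hl12} approximate such sets from inside by polynomial superlevel sets, and in doing so they remove the quantifier on the uncertain parameters. They also observe that stability regions have a geometry of their own, and that their approximations improve when it is taken into account. The facts they use concern the set of {\it all} stable monic polynomials of a given degree: its closure is a multiaffine image of a box, and has a simplex as convex hull \cite{fm78}.

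A design problem sees only an affine section of this set, or an intersection of such sections if the plant is uncertain. What geometry do these sections have in common? The classical answer is the zero exclusion principle, see e.g. \cite{b94}, and its best known consequence is the edge theorem \cite{bhh88}. On the topological side, much is known about connected components. They are counted for one and two parameters in \cite{gp06}, and studied for feedback gains in \cite{bmm19}. In decentralized control there can be exponentially many \cite{fl20}. Convex planar regions are studied in \cite{hs08}, the topology of full spaces of polynomials with prescribed root location in \cite{v15}, and obstructions to convex reformulations in \cite{obs}. As far as we know, neither the possible shapes of affine sections nor their higher homology have been determined.

In this paper we consider discrete-time stability of monic real polynomial matrices of size $r$, affine in $n$ parameters, with no restriction on the degree. In state-space terms $r$ is the number of inputs. We obtain three results.
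\begin{enumerate}
\item {\it Shapes.} Each compact set $\K\subset\R^n$ has a hull $\Kh$ such that every stability region containing $\K$ contains $\Kh$, while some stability regions containing $\K$ lie in any prescribed neighborhood of $\Kh$. For $r=1$ and $n=3$, the hull is what remains of a block of material around $\K$ after carving it as far as possible with a straight infinite wire.
\item {\it Restrictions.} Let
\begin{equation}\label{dim}
d:=n-\left\lfloor \frac{n}{2r}\right\rfloor .
\end{equation}
A robust stability region has no homology in degree $d$ or above. For scalar polynomials, this means in every degree $k\geq n/2$.
\item {\it Universality.} Every compact polyhedron in $\R^d$ has the homotopy type of a stability region. Hence the previous statement is the only restriction on Betti numbers.
\end{enumerate}

The inclusion of $\Kh$ in the stability region is the zero exclusion principle. What is new in the first result is the converse: nothing more can be deduced from stability on $\K$. It follows that the quantifier on the uncertainty can be removed, with vanishing conservatism, without leaving the class of stability regions.

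These statements have models in several complex variables. The hull resembles Oka's description of polynomial hulls by moving hypersurfaces \cite{s63}. The restrictions resemble the theorems on the homology of Stein manifolds and Runge domains \cite{af59,an62}. Those results do not apply here, since the parameter space is real and has no complex structure. Other borrowed ideas are credited where they are used.

Section \ref{problem} fixes the notation and poses the questions. Section \ref{main} states the results, and Section \ref{control} interprets them for feedback design and robustness analysis. The longer proofs are in the appendix.

\section{Problem statement}\label{problem}

Fix integers $n,r\geq1$. A {\it family} is a polynomial matrix
\begin{equation}\label{family}
D(z,x,u)=z^NI_r+\sum_{j=0}^{N-1}z^jD_j(x,u)
\end{equation}
of any degree $N$, where $x\in\R^n$ is the design parameter and $u$ ranges over a nonempty compact metric space $\U$. Each $D_j$ is a real $r\times r$ matrix which is affine in $x$, with coefficients continuous in $u$. The {\it stability region} of the family is the open set
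\begin{equation}\label{region}
\St:=\{x\in\R^n \::\: \det D(z,x,u)\neq0 \ \mbox{ for all } |z|\geq1,\ u\in\U\}.
\end{equation}
The family and its region are called {\it nominal} when $\U$ is a single point. Nominal regions are semialgebraic. If $P(x,u)$ denotes the Hermite matrix of $\det D(\cdot,x,u)$, then $\St$ is the set where $P(x,u)\succ0$ for all $u\in\U$, which is the strict version of the polynomial matrix inequality of \cite{hl12}. Unless stated otherwise, all regions below have the same $n$ and $r$.

Let $\D$ be the open unit disk. We often use the reversed matrix
\[
Q(w,x,u):=w^ND(1/w,x,u),\qquad Q(0,x,u)=I_r.
\]
Then $x\in\St$ if and only if $Q(w,x,u)$ is invertible for all $w\in\overline{\D}$ and $u\in\U$.

\begin{problem}{\bf (Shapes)}\label{pshape}
Given a nonempty compact set $\K$ and an open set $\V$ in $\R^n$, decide whether some stability region satisfies $\K\subset\St\subset\V$.
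\end{problem}

\begin{problem}{\bf (Nested Nominal Approximations)}\label{pnest}
Given a stability region $\St$, find nominal regions $\St_1\subset\St_2\subset\cdots$ whose union is $\St$.
\end{problem}

\begin{problem}{\bf (Topology)}\label{ptop}
Find the possible Betti numbers of nominal regions.
\end{problem}

We write $H_k$ for singular homology and $b_k(\St):=\dim H_k(\St;\R)$. A compact polyhedron is a finite union of simplices; it need not be convex or connected.

\section{A characterization of stability regions}\label{main}

\subsection{The stability hull}

Let $\A$ be the vector space of pencils $L(x)=L_0+x_1L_1+\cdots+x_nL_n$ with {\it complex} $r\times r$ coefficients. For a nonempty compact set $\K\subset\R^n$, the pencils which are invertible at every point of $\K$ form an open set $\A_\K\subset\A$. Let $\A^0_\K$ be the connected component of $\A_\K$ containing the constant pencil $I_r$. The {\it stability hull} of $\K$ is
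\begin{equation}\label{hull}
\Kh:=\{y\in\R^n \::\: \det L(y)\neq0\ \mbox{ for all } L\in\A^0_\K\}.
\end{equation}
This definition involves only the fixed finite-dimensional space $\A$, whereas the degree in (\ref{family}) is unbounded.

\begin{lemma}\label{lhull}
{\rm (a)} The set $\Kh$ is compact and $\K\subset\Kh\subset\conv\K$.

{\rm (b)} Let $r=1$ and $n\geq2$. Then $y\notin\Kh$ if and only if there is a continuous path $(\Lambda_t)_{0\leq t\leq1}$ of affine subspaces of codimension two, all disjoint from $\K$, such that $y\in\Lambda_0$ and $\Lambda_1\cap\conv\K=\emptyset$.
\end{lemma}
The proof is in \S\ref{proof-hull}. For $r=1$ and $n=2$ the subspaces are points, so $\Kh$ is the union of $\K$ and the bounded components of its complement.

\subsection{Shapes and nested approximations}

\begin{theorem}\label{thshape}
Let $\K\subset\R^n$ be nonempty and compact, and let $\V\subset\R^n$ be open. The following are equivalent:

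{\rm (a)} some stability region satisfies $\K\subset\St\subset\V$;

{\rm (b)} some bounded nominal region satisfies $\K\subset\St\subset\V$;

{\rm (c)} $\Kh\subset\V$.
\end{theorem}
This solves Problem \ref{pshape}. The proof, in \S\ref{proof-shape}, combines the theorems of Mergelyan, Riemann and Rouch\'e. Taking $\V=\R^n\setminus\{y\}$ shows that $\Kh$ is the intersection of all stability regions containing $\K$.

\begin{corollary}\label{cnest}
A nonempty open set $\V\subset\R^n$ is the union of an increasing sequence of nominal regions if and only if $\Kh\subset\V$ for every nonempty compact $\K\subset\V$. In particular, Problem \ref{pnest} always has a solution.
\end{corollary}

\begin{proof}
A compact subset of an increasing union of regions lies in one of them, and then so does its hull. Conversely, let $(\K_j)$ be nonempty compact sets with union $\V$, and put $\St_0=\emptyset$. Suppose that $\St_{j-1}$ has compact closure in $\V$. The hull of $\K_j\cup\overline{\St}_{j-1}$ is then a compact subset of $\V$. Theorem \ref{thshape} gives a nominal region $\St_j\supset\K_j\cup\overline{\St}_{j-1}$ with compact closure in $\V$. Finally, a nonempty stability region satisfies the condition by Theorem \ref{thshape}, and the empty set is itself a nominal region.
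\end{proof}

\subsection{Topological restrictions}

\begin{theorem}\label{thvanish}
Let $\St$ be a stability region and let $d$ be as in (\ref{dim}).

{\rm (a)} $H_k(\St;G)=0$ for every $k\geq d$ and every abelian group $G$. Moreover $H_{d-1}(\St;\Z)$ is torsion-free.

{\rm (b)} Every compact subset of $\St$ is contained in a compact subset of $\St$ with the homotopy type of a finite cell complex of dimension at most $n-\lceil n/(2r)\rceil$.
\end{theorem}
The proof is in \S\ref{proof-vanish}. Both parts use that the complement of $\St$ is a union of affine subspaces of codimension at most $2r$. When $2r$ divides $n$, part (a) also uses that these subspaces can be moved to infinity.

\subsection{Universality}

Call a function $g:\R^n\to\R$ {\it elementary} if
\begin{equation}\label{elem}
g(x)=c(x)+a(x)b(x)+\|e(x)\|^2,
\end{equation}
where $a,b,c$ are real affine functions and $e:\R^n\to\C^{r-1}$ is affine. The last term is absent for $r=1$. In that case the typical surface $g=0$ is a cylinder over a hyperbolic paraboloid, the curved part of the boundary of the third degree stability region pictured in \cite{hl12}.

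\begin{lemma}\label{lrealize}
A bounded set $\W=\{x\in\R^n : g_j(x)>0,\ j=1,\ldots,m_0\}$ with all $g_j$ elementary is homotopy equivalent to a bounded nominal region, of a family of degree $4(m_0+n)$.
\end{lemma}
The family is written down in \S\ref{proof-realize}. It has one lightly damped resonance for each inequality, and resonances at different frequencies hardly interact.

\begin{theorem}\label{thuniv}
With $d$ as in (\ref{dim}), every compact polyhedron in $\R^d$ is homotopy equivalent to a bounded nominal region.
\end{theorem}
The proof is in \S\ref{proof-univ}. Together with Theorem \ref{thvanish}, it solves Problem \ref{ptop}.

\begin{corollary}\label{cbetti}
{\rm (a)} Nonnegative integers $b_0,b_1,\ldots$ are the Betti numbers of a nonempty nominal region if and only if $b_0\geq1$ and $b_k=0$ for all $k\geq d$.

{\rm (b)} Let $r=1$. The homotopy types of nominal regions are exactly those of finite sets if $n\leq2$, and exactly those of finite graphs if $n=3$.
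\end{corollary}

\begin{proof}
(a) Necessity is Theorem \ref{thvanish}. For sufficiency, place disjoint boundaries of simplices in a row in $\R^d$, with $b_k$ of them of dimension $k$ for $1\leq k\leq d-1$. Join consecutive ones by segments, or take a point if there are none. Add $b_0-1$ isolated points and apply Theorem \ref{thuniv}.

(b) A nominal region $\St$ is semialgebraic, so it deformation retracts onto a compact subset, by triangulation \cite[Ch.~9]{bcr}. For $n\leq3$, Theorem \ref{thvanish}(b) then shows that the identity of $\St$ factors, up to homotopy, through a finite graph. Each of the finitely many components therefore has a finitely generated free fundamental group and no higher homotopy groups. So $\St$ has the homotopy type of a finite graph. If $n\leq2$, this graph has no cycle by Theorem \ref{thvanish}(a). The converses follow from Theorem \ref{thuniv}, since every finite graph is homotopy equivalent to a planar one.
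\end{proof}

\subsection{Example}

Let $r=1$, $n=3$, and consider the closed curve
\[
\K_h=\{(\cos t,\,\sin t,\,h\cos2t) \::\: t\in\R\}.
\]
For $h=0$ it is a planar circle. Restricting a family to the plane $x_3=0$ shows that stability on the circle forces stability on the disk, so $\Kh_0$ is the disk.

Now let $h\neq0$. A point belongs to $\K_h$ exactly when its projections on the $(x_1,x_3)$ and $(x_2,x_3)$ planes lie on the arcs
\[
x_3=h(2x_1^2-1),\ |x_1|\leq1,\qquad\mbox{and}\qquad x_3=h(1-2x_2^2),\ |x_2|\leq1.
\]
If $y\notin\K_h$, one projection of $y$ misses its arc, and can be moved to infinity in its plane without meeting the arc. The lines above this path avoid $\K_h$, so $\Kh_h=\K_h$ by Lemma \ref{lhull}(b). Thus, however small $h\neq0$ is, there are families which are stable on the curve and unstable outside an arbitrarily thin tube around it. By Theorem \ref{thvanish}, no such family exists for a closed surface in $\R^3$.

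\section{Consequences for control problems}\label{control}

\subsection{Static feedback}

Let $A$ be a real square matrix, let $B$ have $r$ columns, and let $K(x)$ be a gain matrix affine in $x\in\R^n$. This covers static output feedback, with or without structural constraints on the gain. The sets
\begin{equation}\label{sof}
\{x\in\R^n \::\: A+BK(x)\mbox{ has spectral radius less than }1\}
\end{equation}
are exactly the nominal regions. Indeed, the block companion matrix of a nominal family has the form $A+BK(x)$. Conversely, if (\ref{sof}) is nonempty, we can absorb a stabilizing gain into $A$ and assume that $A$ is stable. Then
\[
D(z,x)=\det(zI-A)\,\big(I_r-K(x)(zI-A)^{-1}B\big)
\]
is a family with determinant $\det(zI-A)^{r-1}\det(zI-A-BK(x))$.

For $r=1$ the linear part of $K(x)$ is $x^TC$ for some matrix $C$. So nominal regions are the sets of stabilizing static output feedback gains of systems with one input and $n$ outputs.

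\begin{corollary}\label{csof}
Every finite simplicial complex of dimension $k$ is homotopy equivalent to the set of stabilizing static output feedback gains of a discrete-time system with one input and $4k+1$ outputs. Every finitely presented group is the fundamental group of such a set for a system with one input and seven outputs.
\end{corollary}

\begin{proof}
For $r=1$ we have $d=\lceil n/2\rceil$. A complex of dimension $k$ embeds as a polyhedron in $\R^{2k+1}$. By a theorem of Stallings, see \cite{dr93}, a finite complex of dimension two is homotopy equivalent to a compact polyhedron in $\R^4$. Apply Theorem \ref{thuniv}.
\end{proof}

By contrast, with three outputs every component has a free fundamental group, and with two outputs every component is contractible.

\subsection{Testing sets and the edge theorem}

A nonempty compact set $\K\subset\mathbf{C}$ is a {\it testing set} for $\mathbf{C}\subset\R^n$ if every stability region containing $\K$ contains $\mathbf{C}$. By Theorem \ref{thshape}, this holds if and only if $\mathbf{C}\subset\Kh$. For convex sets the condition becomes explicit.

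\begin{corollary}\label{cedge}
Let $r=1$, $n\geq2$, and let $\mathbf{C}$ be compact and convex. A nonempty compact set $\K\subset\mathbf{C}$ is a testing set for $\mathbf{C}$ if and only if it contains every face of $\mathbf{C}$ of dimension at most one.
\end{corollary}
See \S\ref{proof-edge}. For polytopes, sufficiency is the edge theorem of \cite{bhh88}.

\subsection{Enlarging inner approximations}

The hierarchy of \cite{hl12} returns a polynomial $g$ which lies below the smallest eigenvalue of $P(x,u)$, for all $u$ and all $x$ in a compact set $\mathbf{B}$. For $\varepsilon>0$, the set $\K=\{x\in\mathbf{B}: g(x)\geq\varepsilon\}$ is a compact subset of $\St$. If it is nonempty, it can be replaced by $\Kh$ without looking at the plant again. No larger set is valid for all plants. For instance, holes can always be filled in scalar designs with two parameters, such as those in \cite{hl12}. The next result says when such improvements are possible.

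\begin{corollary}\label{cinputs}
The equality $\Kh=\K$ holds for all nonempty compact sets $\K\subset\R^n$ if and only if $n<2r$.
\end{corollary}

\begin{proof}
Let $n<2r$ and $y\notin\K$. Choose an injective affine map $(t,e):\R^n\to\R\times\C^{r-1}$ vanishing at $y$. For $\tau\geq0$, the pencil
\[
L_\tau(x)=\left[\begin{array}{cc}\tau+\ii t(x)&-e(x)^*\\ e(x)&I_{r-1}\end{array}\right]
\]
has determinant $\tau+\|e(x)\|^2+\ii t(x)$, which does not vanish on $\K$. Increasing $\tau$ to $1$ and then scaling $(t,e)$ to zero joins $L_0$ to $I_r$ in $\A_\K$. Since $\det L_0(y)=0$, we get $y\notin\Kh$.

Let $n\geq2r$, so that $d\leq n-1$, and let $\K$ be the unit sphere. If $0\notin\Kh$, some region satisfies $\K\subset\St\subset\R^n\setminus\{0\}$. Then $H_{n-1}(\St;\Z)\neq0$, contrary to Theorem \ref{thvanish}.
\end{proof}

\section{Conclusion}

For monic families of unrestricted degree in discrete time, the stability hull decides exactly which sets can be approximated by stability regions, in the sense of Problem \ref{pshape}. Uncertainty creates no new shapes in this sense. The Betti numbers are governed by the single number $d=n-\lfloor n/(2r)\rfloor$: they vanish from degree $d$ on and are arbitrary below it.

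Several questions remain. Theorem \ref{thshape} gives no bound on the degree of the nominal family, so Corollary \ref{cnest} is an existence statement and not an algorithm. For $r\geq2$ and $n\geq 2r$ we have no description of the hull as concrete as Lemma \ref{lhull}(b). We have classified Betti numbers for all $n$ and $r$, but not homotopy types; for example, we do not know whether $H_1(\St;\Z)$ can have torsion when $r=1$ and $n=5$. Finally, it would be useful to know which regions remain possible within a narrower class of families, such as dynamic controllers of fixed order for plants with one input and one output.

\section{Appendix}

\subsection{Proof of Lemma \ref{lhull}}\label{proof-hull}

\begin{proof}
The set $\A^0_\K$ is open and connected, hence path connected.

(a) Clearly $\K\subset\Kh$. If $y\notin\conv\K$, some real affine function $\ell$ is positive on $\K$ and vanishes at $y$. The segment from $I_r$ to $\ell I_r$ lies in $\A_\K$, so $y\notin\Kh$. If $L\in\A^0_\K$ is singular at $y$ and $y'$ is close to $y$, then $x\mapsto L(x+y-y')$ belongs to $\A^0_\K$ and is singular at $y'$. So $\Kh$ is closed.

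(b) Here pencils are complex affine functions. Given a path $(\Lambda_t)$, write $\Lambda_t=\{\ell_t=0\}$ with $\ell_t\in\A_\K$ continuous in $t$. The compact convex set $\ell_1(\conv\K)\subset\C$ misses the origin. So $\re(\omega\ell_1)>0$ on $\K$ for some $|\omega|=1$. A rotation followed by a segment joins $\ell_1$ to $1$ in $\A_\K$. Hence $\ell_0\in\A^0_\K$ and $y\notin\Kh$.

Conversely, let $\ell_0\in\A^0_\K$ vanish at $y$. After a small perturbation preserving this zero, its linear part has real rank two. Let $E$ be the set of complex multiples of real affine functions. It is a closed semialgebraic set of dimension $n+2$ in $\A\cong\R^{2n+2}$. Its codimension is $n\geq2$, so $\A^0_\K\setminus E$ is path connected. Join $\ell_0$ in this set to a function $\ell_1$ so close to $1$ that it has no zero on $\conv\K$.

If the linear part of $\ell_t$ always has rank two, the zero sets form the required path. Otherwise let $t_*>0$ be the first time at which the rank drops. A function of rank at most one which has a zero belongs to $E$. So $\ell_{t_*}$ has no zero in $\R^n$. For $t$ slightly less than $t_*$, the function $\ell_t$ has no zero on $\conv\K$, and we stop the path there.
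\end{proof}

\subsection{Proof of Theorem \ref{thshape}}\label{proof-shape}

Approximating a chain of disks and arcs by one holomorphic disk is a known device in complex analysis; compare \cite{fw05}. The three classical theorems used below can be found in \cite{rudin}.

\medskip
\begin{proof}
Statement (b) implies (a). Assume (a). For each $u$, the map $w\mapsto Q(w,\cdot,u)$ sends $\overline{\D}$ continuously into $\A_\K$, and sends $0$ to $I_r$. Its image therefore lies in $\A^0_\K$. This gives $\Kh\subset\St$, and (c) follows.

Assume (c). Since $\Kh$ is compact, we may suppose that $\V$ is bounded. For $\xi=(\xi_0,\xi')\in\R\times\R^n$, write $L[\xi]=\sum_{j=0}^n\xi_jL_j$. The set
\[
\Sigma=\{\xi \::\: \|\xi\|=1,\ \xi_0\geq0\}\setminus\{\xi \::\: \xi_0>0,\ \xi'/\xi_0\in\V\}
\]
is compact.

{\it Step 1: small disks.} For each $\xi\in\Sigma$ there is $L\in\A^0_\K$ with $\det L[\xi]=0$. This follows from (c) if $\xi_0>0$, and we take the constant pencil $I_r$ if $\xi_0=0$. Let $M$ be the pencil with coefficients $\tau\xi_jI_r$, where $\tau>0$, so that $M[\xi]=\tau I_r$. For small $\tau$, the pencil $L+tM$ lies in $\A^0_\K$ whenever $|t|\leq1$. Also, the polynomial $t\mapsto\det(L[\xi]+t\tau I_r)$ vanishes at $0$ and nowhere on $|t|=1$.

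By Rouch\'e's theorem, a zero in $\D$ persists under small changes of $\xi$ and uniformly small holomorphic changes of the map $t\mapsto L+tM$. By compactness of $\Sigma$, there are finitely many such pairs $(L^j,M^j)$, $j=1,\ldots,m$, and $\varepsilon>0$, with the following property.
\begin{itemize}
\item[$(*)$] If $F_1,\ldots,F_m$ are $\A$-valued and holomorphic near $\overline{\D}$, with $\|F_j(t)-L^j-tM^j\|<\varepsilon$ on $\overline{\D}$, then for every $\xi\in\Sigma$ there are $j$ and $t\in\D$ such that $\det F_j(t)[\xi]=0$.
\end{itemize}

{\it Step 2: joining the disks.} Let $T\subset\C$ be the union of the segment $[-3m\ii,3m\ii]$ and the closed disks of radius one centered at $\pm3j\ii$, $j=1,\ldots,m$. Define a continuous map $F_0:T\to\A_\K$ as follows. Put $F_0(0)=I_r$, and $F_0(3j\ii+t)=L^j+tM^j$ for $|t|\leq1$. On the remaining segments in the upper half-plane, use paths in $\A^0_\K$. In the lower half-plane put $F_0(\bar w)=\overline{F_0(w)}$. This is possible because $\K$ is real, so that $\A_\K$ is invariant under conjugation of coefficients.

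The complement of $T$ is connected and $F_0$ is holomorphic in the interior of $T$. By Mergelyan's theorem, $F_0$ is a uniform limit of polynomial maps $F:\C\to\A$. Replacing $F(w)$ by $(F(w)+\overline{F(\bar w)})/2$ and adjusting the constant term, we may assume that $F$ has real coefficients and $F(0)=I_r$. Fix such an $F$ with $F(T)\subset\A_\K$ and $\|F-F_0\|<\varepsilon/2$ on $T$.

{\it Step 3: returning to the unit disk.} For small $\delta>0$, the open $\delta$-neighborhood $\Omega$ of $T$ satisfies $F(\Omega)\subset\A_\K$. It is connected, and its horizontal sections are intervals centered on the imaginary axis. So it is simply connected. It is also invariant under conjugation. By uniqueness, the Riemann map $\varphi:\D\to\Omega$ with $\varphi(0)=0$ and $\varphi'(0)>0$ has real Taylor coefficients.

Choose $\rho<1$ with $T\subset\varphi(\rho\D)$. The map $w\mapsto F(\varphi(\rho w))$ is holomorphic near $\overline{\D}$, with values in $\A_\K$. Let $Q$ be its Taylor polynomial of order $N$, with $N$ so large that $Q(\overline{\D})\subset\A_\K$ and the error on $\overline{\D}$ is less than $\varepsilon/2$. Then $Q$ has real coefficients and $Q(0)=I_r$. So $D(z,x)=z^NQ(1/z)(x)$ is a nominal family, and its region $\St$ contains $\K$.

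The maps $F_j(t)=Q(\rho^{-1}\varphi^{-1}(3j\ii+t))$ satisfy the hypothesis of $(*)$. Thus for every $x\notin\V$, the matrix $Q(w)(x)$ is singular for some $w\in\D$. Hence $\St\subset\V$.
\end{proof}

\subsection{Proof of Theorem \ref{thvanish}}\label{proof-vanish}

We write $H^q_c$ for sheaf cohomology with compact supports and coefficients in $G$. We use two standard facts about a continuous map $\pi:Y\to Z$ of locally compact Hausdorff spaces.
\begin{itemize}
\item[(F1)] If $H^q_c$ of every fiber vanishes for all $q<q_0$, then $H^q_c(Y)=0$ for $q<q_0$. This follows from the Leray spectral sequence with compact supports \cite{iversen}.
\item[(F2)] If $\pi$ is proper and surjective, and $Y_p$ is the $(p+1)$-fold fiber product of $Y$ over $Z$, there is a first quadrant spectral sequence $E_1^{p,q}=H^q_c(Y_p)\Rightarrow H^{p+q}_c(Z)$. This is cohomological descent \cite[\S5.3]{deligne}, followed by taking sections with compact support on $Z$.
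\end{itemize}
Resolutions of this kind are used for discriminants in \cite{vassiliev}, and for projections of semialgebraic sets in \cite{gvz04}.

\medskip
\begin{proof}
Let $Z=\R^n\setminus\St$ and $\Gamma=\overline{\D}\times\U\times\C\mathrm{P}^{r-1}$. For $\gamma=(w,u,[v])\in\Gamma$, put
\[
\Lambda_\gamma=\{x\in\R^n \::\: Q(w,x,u)v=0\}.
\]
This is the solution set of $2r$ real affine equations. It is empty when $w=0$, and $Z=\bigcup_\gamma\Lambda_\gamma$.

(a) Let
\[
Y_p=\{(\gamma_0,\ldots,\gamma_p,x) \::\: x\in\Lambda_{\gamma_0}\cap\cdots\cap\Lambda_{\gamma_p}\},
\]
a closed subset of $\Gamma^{p+1}\times\R^n$. Since $\Gamma$ is compact, $Y_0\to Z$ is a proper surjection, and the $Y_p$ are its fiber products. The fibers of the other projection $\sigma:Y_p\to\Gamma^{p+1}$ are empty, or are affine spaces of dimension at least $n-2r(p+1)$. By (F1),
\begin{equation}\label{van1}
H^q_c(Y_p)=0\quad\mbox{for } q<n-2r(p+1).
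\end{equation}
We claim that also
\begin{equation}\label{van2}
H^0_c(Y_p)=0\quad\mbox{if } n=2r(p+1).
\end{equation}
Otherwise $Y_p$ has a nonempty compact open subset $C$. A fiber of $\sigma$ which meets $C$ is an affine space with a nonempty compact open subset, so it is a point. The system of $n$ equations in $n$ unknowns defining this fiber is therefore nonsingular. Nearby systems have nearby solutions, which lie in $C$ because $C$ is open. So $\sigma(C)$ is open in $\Gamma^{p+1}$, and it is closed by compactness. Starting from a point of $\sigma(C)$, move the coordinate $w$ of $\gamma_0$ continuously to $0$. This path stays in $\sigma(C)$, but the fiber over its endpoint is empty. This contradiction proves (\ref{van2}).

Put $\kappa=\lfloor n/(2r)\rfloor$. If $p,q\geq0$ and $p+q\leq\kappa-1$, then
\[
n-2r(p+1)\ \geq\ 2r(\kappa-p-1)\ \geq\ 2rq\ \geq\ q.
\]
Equality throughout requires $q=0$ and $n=2r(p+1)$. So $H^q_c(Y_p)=0$, by (\ref{van1}) or (\ref{van2}). By (F2), $H^j_c(Z)=0$ for $j\leq\kappa-1$. Since $\kappa<n$, the exact sequence
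\[
H^{j-1}_c(Z)\longrightarrow H^j_c(\St)\longrightarrow H^j_c(\R^n)
\]
gives $H^j_c(\St)=0$ for $j\leq\kappa$. By Poincar\'e duality, $H_k(\St;G)\cong H^{n-k}_c(\St)=0$ for $k\geq n-\kappa=d$. Taking $G$ cyclic of prime order and $k=d$, the universal coefficient theorem shows that $H_{d-1}(\St;\Z)$ is torsion-free.

(b) We adapt the distance function argument of \cite{af59}. Let $\K\subset\St$ be nonempty, compact and contained in $\{\|x\|\leq\rho\}$. For $\gamma\in\Gamma$, with $\|v\|=1$, the function $\phi_\gamma(x)=\|Q(w,x,u)v\|^2$ vanishes on $\Lambda_\gamma$ and has a positive minimum $m_\gamma$ on $\K$. Finitely many sets $\{\phi_j<m_j/2\}$ cover $Z\cap\{\|x\|\leq\rho+2\}$. By Sard's theorem, we can choose $\varepsilon_j\in(m_j/2,m_j)$ such that the gradients of the active constraints of
\[
E=\{x \::\: \phi_j(x)\geq\varepsilon_j\mbox{ for all }j\}
\]
are linearly independent at every point. For almost every $x_0$, all critical points of $f(x)=\|x-x_0\|^2$ on $E$ are nondegenerate, with nonzero Lagrange multipliers. Take such an $x_0$ with $\|x_0\|<1/2$, and a noncritical value $t^2$ with $\rho+1/2<t<\rho+1$. The compact set $M=E\cap\{f\leq t^2\}$ satisfies $\K\subset M\subset\St$.

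By Morse theory with inequality constraints \cite[Ch.~3]{jjt}, $M$ has the homotopy type of a finite cell complex with one cell for each Karush--Kuhn--Tucker point $x\in M$. If $J$ is the active set at $x$, the dimension of the cell is the number of negative eigenvalues of $2I-\sum_{j\in J}\mu_j\nabla^2\phi_j$ on the tangent space
\[
T_x=\{h \::\: \nabla\phi_j(x)\cdot h=0,\ j\in J\},\qquad\dim T_x=n-|J|.
\]
Write $\phi_j(x)=\|A_jx+b_j\|^2$ with $A_j:\R^n\to\R^{2r}$ linear. For $j\in J$, the space $A_jT_x$ is orthogonal to the nonzero vector $A_jx+b_j$. So $A_j$ has rank at most $2r-1$ on $T_x$. The quadratic form above is positive definite on the common kernel of these maps. Hence the dimension of the cell is at most
\[
\min\{(2r-1)|J|,\ n-|J|\}\ \leq\ n-\frac{n}{2r}.
\]
Being an integer, it is at most $n-\lceil n/(2r)\rceil$.
\end{proof}

\subsection{An auxiliary deformation lemma}

The following is a form of the classical stability of feasible sets under the Mangasarian--Fromovitz condition \cite{gjr86}.

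\begin{lemma}\label{lflow}
Let $g=\min_jg_j$ be the minimum of finitely many $C^1$ functions on $\R^n$. Let $t_0<t_1$, suppose that $O=\{g>t_0\}$ is bounded, and let $\tilde g=\min_j\tilde g_j$ be the minimum of finitely many $C^1$ functions on $O$, positive on $\{g\geq t_1\}$. Let $\xi$ be a smooth vector field on $O$ such that, wherever $t_0<g\leq t_1$,
\[
g_j=g\ \Rightarrow\ \xi\cdot\nabla g_j>0,\qquad\quad
\tilde g_j=\tilde g\ \Rightarrow\ \xi\cdot\nabla\tilde g_j>0.
\]
Then $\{x\in O : \tilde g(x)>0\}$ deformation retracts onto $\{g\geq t_1\}$.
\end{lemma}

\begin{proof}
Along a trajectory of $\xi$, the right derivative of a minimum is the least derivative of its active functions. So $g$ and $\tilde g$ increase as long as $g\leq t_1$. On each compact band $\{t\leq g\leq t_1\}$ with $t>t_0$, the rate of increase of $g$ has a positive lower bound. Hence the trajectory from any $x\in O$ reaches $\{g\geq t_1\}$ at a finite first time $\tau(x)\geq0$. The condition on $g$ persists slightly above the level $t_1$, so $\tau$ is continuous. Flowing for the time $\lambda\tau(x)$, $0\leq\lambda\leq1$, gives the retraction.
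\end{proof}

\subsection{Proof of Lemma \ref{lrealize}}\label{proof-realize}

\begin{proof}
{\it Step 1: preparation.} Since $\W$ is bounded, we can add $n$ redundant inequalities $c_0-2x_k^2>0$, $k=1,\ldots,n$, with $c_0$ a large constant. We write them in the form (\ref{elem}) with
\begin{equation}\label{box}
a=x_k,\qquad b=-2x_k,\qquad c\mbox{ constant},\qquad e=0.
\end{equation}
There are now $m=m_0+n$ inequalities. Put $g=\min_jg_j$.

Call $x$ critical if $0$ is a convex combination of the gradients $\nabla g_j(x)$ with $g_j(x)=g(x)$. The critical set is semialgebraic. Split it into finitely many connected smooth manifolds on which the set of active indices is constant. Along such a manifold, all active $g_j$ have the same derivative, and a convex combination of these derivatives is zero. So $g$ is constant on it, and there are finitely many critical values.

Choose $\eta>0$ such that $(0,2\eta]$ contains no critical value. At each point with $0<g\leq2\eta$, some vector has positive product with all active gradients, and the same vector works nearby. A partition of unity gives a smooth vector field $\xi$ on $\W$ with
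\begin{equation}\label{ascent}
\xi\cdot\nabla g_j>0\quad\mbox{wherever}\quad0<g_j=g\leq2\eta.
\end{equation}
By Lemma \ref{lflow} with $\tilde g=g$, the set $\W$ deformation retracts onto $\{g\geq2\eta\}$. We construct a stability region which does the same.

{\it Step 2: one quadratic for each inequality.} If $s^2+\alpha s+\beta$ has complex roots $s',s''$, direct expansion gives
\[
G(\alpha,\beta):=(\re\alpha)^2\,\re\beta+\re\alpha\;\im\alpha\;\im\beta-(\im\beta)^2
=\re s'\;\re s''\;|s'+\overline{s''}|^2.
\]
So, when $\re\alpha>0$, both roots have negative real part if and only if $G(\alpha,\beta)>0$. Write $g_j-\eta=c_j+a_jb_j+\|e_j\|^2$, keeping the form (\ref{box}) for the added inequalities, and put
\[
\alpha_j=1+\ii(a_j+b_j),\qquad\beta^0_j=c_j+\ii a_j,\qquad\beta_j=\beta_j^0+\|e_j\|^2.
\]
Then $\re\alpha_j=1$ and $G(\alpha_j,\beta_j)=g_j-\eta$.

{\it Step 3: the family.} Choose distinct points $\zeta_1,\ldots,\zeta_m$ on the unit circle with positive imaginary part. For the indices $m+j$, let $\zeta,\alpha,\beta^0,\beta,e$ be the complex conjugates of those with index $j$. For $0<\varepsilon<1/2$ and $1\leq j\leq2m$, put
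\[
s_j=\frac{z/\zeta_j-1}{\varepsilon},\qquad
h_j=\frac1{s_j+1}=\frac{\varepsilon\zeta_j}{z-(1-\varepsilon)\zeta_j},\qquad
\pi(z)=\prod_{j=1}^{2m}\big(z-(1-\varepsilon)\zeta_j\big)^2.
\]
With all sums running over $1\leq j\leq2m$, define
\begin{equation}\label{explicit}
T(z,x)=\left[\begin{array}{cc}
1+\sum_j\big((\alpha_j-2)s_j+\beta^0_j-1\big)h_j^2&-\sum_jh_je_j^*\\[.4em]
\sum_jh_je_j&I_{r-1}
\end{array}\right],\qquad D=\pi T.
\end{equation}
The matrix $T$ is affine in $x$, has real coefficients, and tends to $I_r$ as $z\to\infty$. Its poles are the points $(1-\varepsilon)\zeta_j$, of order at most two. So $D$ is a nominal family of degree $4m$; let $\St_\varepsilon$ be its region.

The determinant of $T$ is its upper left entry plus $(\sum_jh_je_j^*)(\sum_jh_je_j)$, so its poles also have order at most two. Thus $\chi=\pi\det T$ is a monic polynomial in $z$ of degree $4m$, and $\det D=\pi^{r-1}\chi$. Therefore $x\in\St_\varepsilon$ if and only if all roots of $\chi(\cdot,x)$ lie in $\D$.

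To examine the roots near $\zeta_j$, put
\[
\Phi_j(\varepsilon,s,x)=(s+1)^2\det T\big(\zeta_j(1+\varepsilon s),x\big).
\]
For $z=\zeta_j(1+\varepsilon s)$ we have
\begin{equation}\label{chi}
\chi(z,x)=(\varepsilon\zeta_j)^2\,\Phi_j(\varepsilon,s,x)\prod_{l\neq j}\big(z-(1-\varepsilon)\zeta_l\big)^2.
\end{equation}
For bounded $s$ and $l\neq j$, the functions $h_l$ and $s_lh_l^2=h_l-h_l^2$ are analytic in $(\varepsilon,s)$ near $\varepsilon=0$, and vanish at $\varepsilon=0$. Hence $\Phi_j$ is analytic there, and
\begin{equation}\label{limit}
\Phi_j(0,s,x)=s^2+\alpha_js+\beta_j,\qquad\Phi_j(\varepsilon,-1,x)=1-\alpha_j+\beta_j.
\end{equation}

{\it Step 4: a bound on $\St_\varepsilon$ independent of $\varepsilon$.} Let $x\in\St_\varepsilon$. In this step, implied constants depend neither on $x$ nor on the small number $\varepsilon$. Since all roots of $\chi$ lie in $\D$, we have $|\chi(z,x)|\leq2^{4m}$ for $|z|\leq1$. Taking $s=-1$ in (\ref{chi}) and (\ref{limit}) gives $1-\alpha_l+\beta_l=O(\varepsilon^{-2})$ for every $l$. The real part of the left side is $c_l+\|e_l\|^2$. Therefore
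\[
\|e_l(x)\|^2=O(\varepsilon^{-2}+\|x\|_\infty).
\]
Choose $k$ with $|x_k|=\|x\|_\infty$, and let $j$ be the index of the corresponding inequality (\ref{box}). As $e_j=0$, on the disk $|s-1|\leq1/2$ we get
\begin{eqnarray*}
\Phi_j(\varepsilon,s,x)&=&s^2+\alpha_js+\beta_j+O\big(\varepsilon(1+\|x\|_\infty)\big)+O\Big(\varepsilon^2\sum_l\|e_l(x)\|^2\Big)\\
&=&-\ii x_k(s-1)+O(1+\varepsilon\|x\|_\infty).
\end{eqnarray*}
If $\|x\|_\infty\geq R$, with $R$ a large constant and $\varepsilon$ small, Rouch\'e's theorem gives a zero of $\Phi_j$ in this disk. The corresponding root $\zeta_j(1+\varepsilon s)$ of $\chi$ lies outside $\D$, a contradiction. So $\St_\varepsilon\subset\mathbf{B}:=[-R,R]^n$ for all small $\varepsilon$. We take $R$ so large that also $\W\subset\mathbf{B}$.

{\it Step 5: the region inside $\mathbf{B}$.} Choose $R_1$ larger than the moduli of all roots of the quadratics in (\ref{limit}), for $x\in\mathbf{B}$. For small $\varepsilon$ and $x\in\mathbf{B}$, each $\Phi_j$ has exactly two zeros in $|s|<R_1$ and none on $|s|=R_1$. The $2m$ corresponding disks in the $z$-plane are disjoint. So these zeros account for all $4m$ roots of $\chi$, and those of index $m+j$ are the conjugates of those of index $j$.

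Put $\sigma(s)=s/(1+\varepsilon s/2)$. Then $|1+\varepsilon s|<1$ if and only if $\re\sigma(s)<0$. Let $\sigma^2+\alpha_{j,\varepsilon}\sigma+\beta_{j,\varepsilon}$ be the quadratic whose roots are the values of $\sigma$ at the two zeros of $\Phi_j$. The power sums of its roots are
\[
\frac1{2\pi\ii}\oint_{|s|=R_1}\sigma(s)^\nu\,\frac{\partial_s\Phi_j}{\Phi_j}\,ds,\qquad\nu=1,2,
\]
which are analytic in $(\varepsilon,x)$ near $\{0\}\times\mathbf{B}$. So $\alpha_{j,\varepsilon}\to\alpha_j$ and $\beta_{j,\varepsilon}\to\beta_j$ in $C^1(\mathbf{B})$ as $\varepsilon\to0$. In particular $\re\alpha_{j,\varepsilon}>0$ for small $\varepsilon$. With $\tilde g_j=G(\alpha_{j,\varepsilon},\beta_{j,\varepsilon})$, Steps 2 and 4 give
\[
\St_\varepsilon=\{x\in\mathbf{B} \::\: \tilde g_j(x)>0,\ j=1,\ldots,m\},\qquad\tilde g_j\to g_j-\eta\ \mbox{ in }C^1(\mathbf{B}).
\]
For small $\varepsilon$ it follows that $\{g\geq2\eta\}\subset\St_\varepsilon\subset\{g>\eta/2\}$.

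By (\ref{ascent}) and compactness, there is $\delta>0$ such that $\xi\cdot\nabla g_j\geq\delta$ wherever $\eta/2\leq g\leq2\eta$ and $g_j\leq g+\delta$. For small $\varepsilon$, every index active for $\tilde g=\min_j\tilde g_j$ satisfies $g_j\leq g+\delta$, and hence $\xi\cdot\nabla\tilde g_j>0$ on this band. Lemma \ref{lflow}, with $t_0=\eta/2$ and $t_1=2\eta$, shows that $\St_\varepsilon$ deformation retracts onto $\{g\geq2\eta\}$.
\end{proof}

\subsection{Proof of Theorem \ref{thuniv}}\label{proof-univ}

We first replace the polyhedron by a cube with finitely many balls removed. We then apply, block by block, the familiar lifting of spheres to hyperplane sections of a paraboloid.

\medskip
\begin{proof}
Let $\X\subset\R^d$ be a compact polyhedron, which we may assume nonempty. It has a compact neighborhood with smooth boundary which deformation retracts onto it \cite{hirsch}. So there is a smooth function $\psi$ on $\R^d$, equal to $-1$ outside a compact set, such that $0$ is a regular value and $\{\psi\geq0\}$ is homotopy equivalent to $\X$. Choose $0<\theta<1/2$ with $\nabla\psi\neq0$ on $\{|\psi|\leq\theta\}$. Then $\{\psi\geq\theta\}$ is also homotopy equivalent to $\X$.

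Let $\mathbf{C}$ be an open cube containing $\{\psi\geq-\theta\}$, and let $\lambda>0$ bound the operator norm of the Hessian of $\psi$. For $p\in\R^d$ put
\[
q_p(v)=\psi(p)+\nabla\psi(p)\cdot(v-p)+\lambda\|v-p\|^2=\lambda\|v\|^2+\ell_p(v),
\]
where $\ell_p$ is affine. By Taylor's formula,
\[
\frac\lambda2\|v-p\|^2\leq q_p(v)-\psi(v)\leq\frac{3\lambda}2\|v-p\|^2,\qquad
\|\nabla q_p(v)-\nabla\psi(v)\|\leq3\lambda\|v-p\|.
\]
Let $p$ range over a finite $\delta$-net of $\mathbf{C}$, and put $\tilde\psi=\min_pq_p$. On $\mathbf{C}$ we have $\psi\leq\tilde\psi\leq\psi+3\lambda\delta^2/2$, and any $p$ active at $v$ satisfies $\|v-p\|\leq\sqrt3\,\delta$. Hence, for small $\delta$, the open set
\[
\V=\{v\in\mathbf{C} \::\: q_p(v)>0\mbox{ for all }p\}
\]
lies between $\{\psi\geq\theta\}$ and $\{\psi>-\theta\}$. Moreover $\nabla\psi\cdot\nabla q_p>0$ on $\{|\psi|\leq\theta\}$ whenever $p$ is active. Lemma \ref{lflow}, with $g=\psi$, $\tilde g=\tilde\psi$ and $\xi=\nabla\psi$, shows that $\V$ is homotopy equivalent to $\X$.

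Let $\kappa=\lfloor n/(2r)\rfloor$. Since $n\leq2r(\kappa+1)-1$,
\[
d=n-\kappa\leq(2r-1)(\kappa+1).
\]
So we can split $v=(v^0,\ldots,v^\kappa)$ into blocks of at most $2r-1$ coordinates each. Write $x=(v,y)\in\R^d\times\R^\kappa=\R^n$. Let $\W$ be the bounded open set defined by $v\in\mathbf{C}$ and
\[
-1<y_j<\|v^j\|^2\quad(1\leq j\leq\kappa),\qquad
\lambda\Big(\|v^0\|^2+\sum_{j=1}^\kappa y_j\Big)+\ell_p(v)>0\quad\mbox{for all }p.
\]
Each inequality states that an affine function plus a sum of at most $2r-1$ squares of real linear functions is positive. Such a function is elementary: one square is $ab$ with $a=b$, and the other $2r-2$ make up $\|e\|^2$.

The projection $(v,y)\mapsto v$ maps $\W$ onto $\V$, with convex fibers. Since $\W$ is open, a partition of unity gives a continuous section, and straight lines in the fibers retract $\W$ onto its image. So $\W$ is homotopy equivalent to $\X$, and Lemma \ref{lrealize} finishes the proof.
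\end{proof}

\subsection{Proof of Corollary \ref{cedge}}\label{proof-edge}

\begin{proof}
Suppose that $\K$ contains all faces of dimension at most one, and that $\mathbf{C}\not\subset\Kh$. There is a path $(\ell_t)$ in $\A_\K$ from $1$ to a function with a zero on $\mathbf{C}$. Let $\ell$ be the first function on the path with such a zero. The origin is not an interior point of the convex set $\ell(\mathbf{C})\subset\C$, since otherwise slightly earlier functions would have zeros too. After multiplying $\ell$ by a complex number of modulus one, $\re\ell\geq0$ on $\mathbf{C}$.

Let $x$ be an extreme point of $\mathbf{C}\cap\{\ell=0\}$. The face of $\mathbf{C}$ containing $x$ in its relative interior lies in $\{\re\ell=0\}$. If its dimension were at least two, it would contain a segment centered at $x$ on which $\im\ell=0$, contrary to extremality. So $x\in\K$, which contradicts $\ell\in\A_\K$.

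Conversely, suppose that $\mathbf{C}\subset\Kh$. Let $y$ belong to an exposed face $F=\mathbf{C}\cap\{a=0\}$ of dimension at most one, where $a$ is affine and nonnegative on $\mathbf{C}$. Choose a real affine function $b$ whose only zero on $F$ is $y$. Then $\ell=a+\ii b$ vanishes on $\mathbf{C}$ only at $y$. For $0<t\leq1$, the function $(1-t)\ell+t$ has positive real part on $\mathbf{C}$. If $y\notin\K$, this shows that $\ell\in\A^0_\K$ and $y\notin\Kh$, a contradiction. So $\K$ contains all exposed faces of dimension at most one. By Asplund's theorem \cite{asplund}, their union is dense in the union of all faces of dimension at most one. As $\K$ is closed, the result follows.
\end{proof}

\end{document}
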